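# A simple proof of symmetry breaking in multiple-choice collective decision making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central mean field result of Lee and Lucas on heterogeneous agents who choose among $n$ options. For nondegenerate Hamiltonian interactions, the equilibria are the critical points of an energy $E$. When the options are statistically identical and the interaction is of ferromagnetic Potts type, $E$ has two further properties. First, for $n\ge3$ the ground state breaks permutation symmetry by a jump, provided that the intrinsic utilities have a bounded density and the cubic Landau coefficient exists. Second, if their distribution function is continuous and log-concave, every symmetry-broken local minimum has one leading option and $n-1$ equal followers. The first property comes from one directional derivative, and the second from one convex function of a single variable. The convexity argument replaces a partly numerical complex-analytic treatment of the logistic case, and holds at every coupling strength.

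## I. Introduction

When people benefit from agreeing with one another, one of several equally good products can take over a market. With two products, this is the familiar ordering of the random field Ising model. With more, one must also ask how many winners emerge, and whether they do so gradually.

Lee and Lucas [1] studied these questions in a mean field model of random-field Potts type. Their paper has no numbered theorem, but its central result has three parts:

- (A) An energy $E$ governs the equilibria and the dynamics.
- (B) For $n\ge3$, spontaneous symmetry breaking (SSB) is generically discontinuous.
- (C) For logistic utilities, the permutation group $\mathrm S_n$ breaks only to $\mathrm S_{n-1}$.

Most of the work lies in (B) and (C). For (B), they classify the symmetric quartic polynomials, minimize them, and determine the coefficients from sum rules (Appendix H of [1]). For (C), they expand a closed form of $E$ in angular harmonics and estimate these from complex singularities (Appendix I). That estimate uses a numerically checked constant. It covers a ball around the symmetric point, and is supplemented by the limit of vanishing disorder.

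In this paper, we prove all three parts without this machinery. For (B), it is enough to differentiate $E$ along one line. For (C), we show that the market shares, plotted against the social utilities, lie on a single convex curve. It follows that moving agents from the runner-up to the leader lowers $E$, unless all followers are tied. This works for every continuous log-concave distribution function. It therefore covers the Gaussian and uniform distributions, the other two unimodal prototypes named in [1].

Several ingredients are known. Part (A) rests on the Williams–Daly–Zachary identity [2], and closely related energies appear in [3, 4]. We claim no novelty for it. That a cubic term obstructs a continuous transition is Landau's criterion [5], and a discontinuous mean field transition for Potts models in random fields was found in [6]. For Gumbel utilities the model becomes the multinomial logit model [7], or equivalently the Curie–Weiss–Potts model, where (B) and (C) are classical [8, 9]. From that setting we borrow two ideas: intersecting a convex curve with a line, and varying two coordinates at a time. There the curve is an explicit exponential. Our curve comes from a formula for winning probabilities which appears, for example, in Davydov and Rotar [10, Eq. (3.1)]. What we add is the observation that this formula supplies the required convexity for any log-concave distribution function.

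Section II defines the model and states the theorem. Section III proves (A), Section IV proves (B) and (C), and Section V gives examples. Two short appendices treat a borderline case of (C) and the quartic polynomial of [1].

## II. The Model

An agent has independent intrinsic utilities $U_1,\dots,U_n$, with continuous cumulative distribution functions (CDFs) $F_1,\dots,F_n$. Given social utilities $x\in\mathbb R^n$, the agent picks the option with the largest total utility. We write

$$V(x)=\max_j\,(U_j+x_j),\qquad P_i(x)=\mathrm P\big(U_i+x_i=V(x)\big).$$

Ties have probability zero, so $P(x)$ lies in the simplex $\{q_i\ge0,\ \sum_i q_i=1\}$.

The social utilities depend on the market shares $q$ through $x=f(q)=-\nabla\mathcal H(q)$, where $\mathcal H$ is $C^2$ near the simplex. Let $M$ be the symmetric matrix $\partial f_i/\partial q_j$. As in [1], the mean field dynamics is

$$\dot q=P(f(q))-q, \tag{1}$$

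and an *equilibrium* is a solution of $q=P(f(q))$. With $\langle\cdots\rangle$ the average over the $U_i$, define

$$G(x)=-\langle V(x)-V(0)\rangle,\qquad E(q)=G(f(q))+\mathcal H(q)+q\cdot f(q). \tag{2}$$

These are the functions of [1] up to an additive constant. No regulator is needed, because $|V(x)-V(0)|\le|x|$. Local minima of $E$ are taken on the simplex, and a *ground state* is a global minimum.

The *symmetric Potts case* is $F_i=F$ and $f=Jq$ with $J>0$. Ref. [1] fixes $J=1$ and varies the width of $F$, which is equivalent after rescaling utilities. Let $\bar q=(1/n,\dots,1/n)$ and $v=e_1-\bar q$, where $e_i$ are the coordinate vectors. For $n\ge3$, we define the cubic Landau coefficient $\xi$ by

$$\frac{d^3}{dt^3}E(\bar q+tv)\Big|_{t=0}=-6\xi\sum_iv_i^3=-6\xi\,\frac{(n-1)(n-2)}{n^2}, \tag{3}$$

whenever this derivative exists. This agrees with the normalization in [1].

**Theorem.**

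**(A)** *If $M$ is invertible on the simplex, the equilibria are exactly the zeros of $\nabla E$ there. If the $U_i$ have finite means, $E$ at an equilibrium is the mean energy per agent, up to a constant. If $\pm M$ is positive definite, Eq. (1) is the gradient descent of $\pm E$ in the metric $\pm M$. For positive definite $M$, every local minimum of $E$ is an equilibrium. If in addition $P$ is $C^1$, an equilibrium is linearly stable exactly when the Hessian of $E$ along the simplex is positive definite.*

**(B)** *Consider the symmetric Potts case with $n\ge3$. Suppose that $F$ has a bounded density $\rho$ and that $\xi$ exists; both hold if $F$ has a Lipschitz density. Then*

$$\xi=\frac{n^2J^3}{12}\int\rho^3F^{n-3}\,du>0,$$

*and $\bar q$ is a local minimum exactly when $J<J_s$, where*

$$\frac1{J_s}=n\int\rho^2F^{n-2}\,du.$$

*There are $J_c\in(0,J_s)$ and $r>0$ such that $\bar q$ is the only ground state for $J<J_c$, while for $J>J_c$ every ground state satisfies $|q-\bar q|\ge r/J$.*

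*More generally, for $n\ge3$ and any permutation symmetric energy that is $C^3$ in $q$ and a parameter, ground states can leave $\bar q$ continuously only where both $\xi$ and the Hessian along the simplex vanish.*

**(C)** *Consider the symmetric Potts case with $F$ continuous and $\log F$ concave. For all $n\ge2$ and $J>0$, every local minimum satisfies, after relabeling,*

$$q_1\ge q_2=\dots=q_n.$$

*If the hypotheses of (B) also hold and $\rho$ is log-concave, there are at most $n$ local minima other than $\bar q$.*

Logistic and Gaussian utilities satisfy all of these hypotheses on $F$.

## III. The Energy Function

At a given $x$, the maximum defining $V$ is almost surely attained at a single index $i$, and then $\nabla V=e_i$. By bounded convergence, $P$ is continuous and $\nabla G=-P$. Differentiating Eq. (2) gives

$$\nabla E=M\,\big[q-P(f(q))\big]=-M\dot q. \tag{4}$$

This proves the statements about critical points and gradient descent. In any coordinates that make the metric $\pm M$ Euclidean, it is the ordinary gradient flow of Appendix C of [1].

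The mean intrinsic utility of the chosen option is $\langle V(f)\rangle-P\cdot f$. The mean energy per agent is $\mathcal H$ minus this quantity. At an equilibrium $P=q$, so it equals $E-\langle V(0)\rangle$.

Now let $M$ be positive definite. The vector $\dot q$ points from $q$ to another point of the simplex, and the derivative of $E$ along it is $-\dot q\cdot M\dot q$. Hence $\dot q=0$ at every local minimum, including those on the boundary.

Finally, if $P$ is $C^1$, the linearization of Eq. (1) at an equilibrium is $-M^{-1}\nabla^2E$. It preserves the sum-zero vectors and is self-adjoint in the inner product $M$, with quadratic form $-\nabla^2E$. Its eigenvalues on those vectors are therefore all negative exactly when $\nabla^2E$ is positive definite on them. This proves (A).

## IV. Permutation Symmetric Models

In the symmetric Potts case, Eqs. (2) and (4) become

$$E=G(Jq)+\frac J2|q|^2,\qquad \nabla E=J\,[q-P(Jq)]. \tag{5}$$

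Adding a constant $a$ to every component of $x$ leaves $P(x)$ unchanged and lowers $G(x)$ by $a$.

### A. Stability of the Symmetric Point

Assume the hypotheses of (B). Differentiating $P_i=\int\rho(u-x_i)\prod_{l\ne i}F(u-x_l)\,du$ gives, for $j\neq i$,

$$\frac{\partial P_i}{\partial x_j}=-\int\rho(u-x_i)\,\rho(u-x_j)\prod_{l\ne i,j}F(u-x_l)\,du. \tag{6}$$

The diagonal derivatives follow from $\sum_iP_i=1$. All are continuous, since $\rho$ is bounded and translation is continuous in $L^1$. At $x=0$ every off-diagonal entry is $-1/(nJ_s)$, so the matrix acts as $1/J_s$ on sum-zero vectors. For such vectors $w$,

$$G(w)=-\frac{|w|^2}{2J_s}+o(|w|^2). \tag{7}$$

Thus $\bar q$ is a local minimum when $J<J_s$, and is not one when $J>J_s$.

To go one order further, give option 1 a utility advantage $t$. That is, let $\varepsilon(t)=E(\bar q+tv/J)$. By Eq. (5), $\varepsilon'(t)=q_1-P_1(te_1)$. Hence $\varepsilon'(0)=0$ and

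$$\varepsilon''(t)=\frac{n-1}{nJ}-k(t),\qquad k(t)=(n-1)\int\rho(u-t)\,\rho(u)\,F(u)^{n-2}\,du. \tag{8}$$

So $\xi$ exists exactly when $k'(0)$ does. For Lipschitz $\rho$, this follows from dominated convergence. Using $2ab=a^2+b^2-(a-b)^2$,

$$\frac{2k(t)}{n-1}=\int\rho(u)^2\big[F(u+t)^{n-2}+F(u)^{n-2}\big]du-\int\big[\rho(u-t)-\rho(u)\big]^2F(u)^{n-2}\,du.$$

The first integral may be differentiated at $t=0$ under the integral sign, since $F$ is Lipschitz. The second is therefore differentiable there too. Its derivative vanishes, because it is minimal at $t=0$. We obtain

$$-\varepsilon'''(0)=k'(0)=\frac{(n-1)(n-2)}2\int\rho^3F^{n-3}\,du>0. \tag{9}$$

With Eq. (3), this is the stated formula for $\xi$. At $J=J_s$ we have $\varepsilon''(0)=0$, so $\varepsilon(t)<\varepsilon(0)$ for small $t>0$. Hence $\bar q$ is not a local minimum at $J_s$ either.

### B. The Jump

We may look for ground states on the whole hyperplane $\sum_iq_i=1$. Indeed, $E$ grows quadratically there, and by Eq. (5) each critical point on the hyperplane satisfies $q=P(Jq)$, so it lies in the simplex. With $w=J(q-\bar q)$,

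$$E(q)-E(\bar q)=\frac{|w|^2}2\left[\frac1J-R(w)\right],\qquad R(w)=-\frac{2G(w)}{|w|^2}. \tag{10}$$

The function $R$ does not depend on $J$. It tends to $1/J_s$ at the origin by Eq. (7), and to $0$ at infinity because $|G(w)|\le|w|$. We have just shown that it exceeds $1/J_s$ somewhere. It therefore attains a maximum $1/J_c>1/J_s$ at some $w_c\ne0$.

For $J<J_c$, Eq. (10) is positive unless $w=0$. For $J>J_c$, a ground state $w$ obeys

$$\frac{|w|^2}2\left[\frac1J-\frac1{J_c}\right]\le E(q)-E(\bar q)\le\frac{|w_c|^2}2\left[\frac1J-\frac1{J_c}\right].$$

The bracket is negative, so $|w|\ge|w_c|$. This is the jump, with $r=|w_c|$.

### C. General Interactions

The last claim of (B) is Landau's argument. Suppose that ground states different from $\bar q$ converge to $\bar q$ as a parameter tends to $\lambda_0$. By continuity, $\bar q$ is a ground state at $\lambda_0$.

The gradient along the simplex vanishes at the approaching ground states, and also at $\bar q$ by symmetry. Dividing the difference of these gradients by the distance, and passing to a subsequence, gives a null vector of the Hessian along the simplex at $\lambda_0$. A matrix commuting with all permutations is scalar on sum-zero vectors, so this Hessian is zero. At a minimum with vanishing second derivative, the third derivative also vanishes. Hence $\xi=0$, which completes (B).

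### D. Log-Concave Distributions

We now assume only that $F$ is continuous and that $L=-\log F$ is convex, with the value $+\infty$ allowed. Since $\mathrm P(V\le u)=\prod_jF(u-x_j)$, exchanging the order of integration gives

$$P_i(x)=\int\mathrm P(V\le u)\,\frac{dF(u-x_i)}{F(u-x_i)}=\left\langle\int_V^\infty\frac{dF(u-x_i)}{F(u-x_i)}\right\rangle=\big\langle L(V-x_i)\big\rangle.$$

In other words,

$$P_i(x)=\varphi_x(x_i),\qquad \varphi_x(y)=\big\langle L\big(V(x)-y\big)\big\rangle. \tag{11}$$

*The function $\varphi_x$ is convex, and it is the same for every option.* For $y\le x_j$, its integrand lies between $0$ and $L(U_j)$. This bound has mean $1$, because $F(U_j)$ is uniform on $[0,1]$.

Let $q_1\ge\dots\ge q_n$ be a local minimum, and put $x=Jq$. By (A) it is an equilibrium, so $\varphi_x(x_i)=x_i/J$ for every $i$. Suppose that $x_2>x_n$, and let $z=(x_2+x_n)/2$. Then

$$\varphi_x(z)<z/J. \tag{12}$$

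This is immediate when $L$ is finite and strictly convex, as it is for the logistic and Gaussian distributions. Appendix A excludes equality for any other convex $L$.

Now move agents from option 2 to option 1, setting $x^s=x+s(e_1-e_2)$. For $0<s<x_2-z$, the point $x^s/J$ is in the simplex and $z<x_2^s<x_1^s$. Successive chords of the convex function $\varphi_{x^s}$ have nondecreasing slopes, so

$$\frac{P_1(x^s)-P_2(x^s)}{x^s_1-x^s_2}\ \ge\ \frac{P_2(x^s)-\varphi_{x^s}(z)}{x^s_2-z}\ \xrightarrow[s\to0]{}\ \frac{x_2/J-\varphi_x(z)}{x_2-z}\ >\ \frac1J.$$

The limit follows from dominated convergence, with bound $L(U_2)$, and the last step is Eq. (12). By Eq. (5),

$$\frac{d}{ds}E(x^s/J)=\frac{x^s_1-x^s_2}J-\big[P_1(x^s)-P_2(x^s)\big]<0$$

for all small $s>0$. This contradicts local minimality. Hence $q_2=\dots=q_n$.

### E. Counting the Minima

For the last claim of (C), we use Prékopa's theorem [11]: if $h(u,t)\ge0$ is log-concave on $\mathbb R^2$, then $\int h(u,t)\,du$ is log-concave in $t$. When $\rho$ and $F$ are log-concave, so is the function $k$ in Eq. (8).

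Every minimum led by option 1 has the form $\bar q+tv/J$ with $t>0$. Suppose there were two, at $t_1<t_2$. Then $\varepsilon'$ vanishes at $0$, $t_1$ and $t_2$, and $\varepsilon''(t_1)\ge0$.

Put $c=(n-1)/(nJ)$, so that $\varepsilon''=c-k$. The mean of $k$ on $[0,t_1]$ is $c$, and $k$ is not constant there by Eq. (9). Thus $k(s)>c\ge k(t_1)$ for some $s<t_1$. Log-concavity forces $k<c$ beyond $t_1$, so $\varepsilon'(t_2)>0$, a contradiction. Each option therefore leads at most one minimum. This completes the proof of the theorem.

## V. Simple Examples

### A. The Logistic Distribution

Take $F(u)=(1+e^{-\beta u})^{-1}$ and $J=1$. Since $\rho=\beta F(1-F)$, the integrals in (B) are elementary:

$$\frac1{J_s}=\frac\beta{n+1},\qquad \xi=\frac{n\beta^2}{6(n+1)(n+2)}.$$

The first formula gives the stability threshold $\beta=n+1$ of [1]. For $n=3$, the second agrees with the ternary expansion in Appendix D of [1].

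For every $n\ge3$, the ground state jumps at some $\beta_c<n+1$. When $\beta_c<\beta<n+1$, the local minima are $\bar q$ and exactly $n$ single-leader states. When $\beta\ge n+1$, only the $n$ single-leader states remain. For $n=3$, this coexistence was observed numerically in [1].

### B. The Uniform Distribution

The existence of $\xi$ cannot be dropped from (B). Let $F$ be uniform on $[0,1]$, which is log-concave. By (C), the ground states lie, up to relabeling, on the ray $\bar q+tv/J$ with $t\ge0$. For $0\le t\le1$, direct integration gives $P_1(te_1)=1/n+t-t^n/n$. Hence

$$\varepsilon'(t)=\left(\frac{J_s}J-1\right)t+\frac{t^n}n,\qquad J_s=\frac{n-1}n.$$

The ground state has $t=0$ for $J\le J_s$, and $t^{n-1}=n(1-J_s/J)$ for $J_s<J<1$. The transition is continuous for every $n$. Here $k$ has a corner at $0$, so the Taylor expansion assumed in [1] does not exist.

## VI. Conclusion

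The two main features of SSB in this model have separate, elementary causes. The transition is discontinuous because $\xi$, when it exists and the density is bounded, is the integral of a nonnegative function. A log-concave CDF produces a single winner because all market shares lie on one convex curve.

The second argument also shows that the hierarchies found in [1] for bimodal utilities need a failure of log-concavity. It would be interesting to relate the number of levels in such a hierarchy to the shape of $\log F$. We have worked throughout with the mean field equations, and have not revisited the separate discussions in [1] of avalanches, opting out, sparse graphs, finite size effects or oscillations.

## Appendix A: Strictness of the Midpoint Inequality

We prove Eq. (12) when $L$ is convex but not necessarily finite or strictly convex. Let $(a,b)$ be the possibly infinite interval on which $0<F<1$. Since $L$ is convex and decreases to $0$, it is strictly decreasing on $(a,b)$. Therefore $V$ lies almost surely in $(a+x_1,b+x_1)$, and its CDF is strictly increasing there.

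The function

$$L(u-x_2)+L(u-x_n)-2L(u-z)$$

is continuous and nonnegative on that interval. If Eq. (12) were an equality, its mean at $u=V$ would vanish, so it would vanish throughout the interval. Then $L$ would be affine on each of the overlapping intervals $(u-x_2,u-x_n)$, and hence on their union

$$I=(a+x_1-x_2,\ b+x_1-x_n).$$

Either $b=\infty$ and $L\to0$ at infinity, or $I$ extends beyond $b$, where $L=0$. In both cases $L=0$ on $I$. But $V-x_2\in I$ almost surely, so $q_2=\varphi_x(x_2)=0$. This contradicts $q_2>q_n\ge0$.

## Appendix B: The Quartic Truncation

On the way to (B), Ref. [1] studies the polynomial

$$Q=-\zeta p_2-\xi p_3+\omega p_4+\psi p_2^2,\qquad p_m=\sum_i\delta_i^m,$$

on the hyperplane $p_1=0$. It finds that, for $\xi\ne0$, a global minimizer has at most two distinct coordinates. Our proof does not need this fact, but we include it for completeness. The restriction to three coordinates follows [1].

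Suppose that a minimizer has three distinct coordinates, with elementary symmetric polynomials $\sigma_1,\sigma_2,\sigma_3$. We can vary $\sigma_3$ in both directions while fixing $\sigma_1$, $\sigma_2$ and the other coordinates. By Newton's identities, $Q$ is then affine in $\sigma_3$, with slope $4\omega\sigma_1-3\xi$.

This slope must vanish. Hence $\omega\ne0$ and $\sigma_1\neq0$, so $n>3$, and all the varied points are minimizers too. Some of them have four distinct coordinates. This is impossible, since the Lagrange condition makes all coordinates of a minimizer roots of a single cubic.
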